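# Learning Where to Query in Decoupled Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In a decoupled bandit problem, the learner plays one of $k$ actions and observes the reward of a second one, drawn from a query distribution of her choice. We ask whether she can do as well as if she had known the best query distribution in hindsight, and show that she can, for arbitrary oblivious rewards. Given $N$ advisers who recommend query distributions, a parameter-free algorithm has expected regret $\tilde O(\sqrt{(S+k\log N)V})$ against every action sequence with $S$ epochs. Here $V$ is the importance-sampling variance bound for that sequence under the best mixture of advisers. Not knowing where to query thus costs as much as $k\log N$ extra switches, and this is optimal up to logarithmic factors. Without any advice, we obtain regret $\tilde O(\sqrt{(S+k)\|\pi\|_{1/2}T})$, where $\pi$ is the vector of action frequencies of the sequence. On the same class of sequences, the minimax regret under standard bandit feedback can be larger by a factor of $\tilde\Omega(\sqrt k)$. For piecewise stochastic rewards with a gap, the same algorithm has regret polylogarithmic in $T$.

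## 1. Introduction

Avner, Mannor and Shamir (2012) introduced a bandit model in which the action whose reward is collected need not be the action whose reward is observed. Their example is a radio that transmits on one channel while sensing another. The new object in this model is the *query distribution* $\mathbf q$. If actions are played according to $\mathbf p$, the variance that drives the regret is $\sum_jp_j/q_j$. They minimize it by taking $q_j\propto\sqrt{p_j}$, which replaces the usual factor $k$ by $\|\mathbf p\|_{1/2}=(\sum_j\sqrt{p_j})^2$.

This rule tunes the queries to the learner's own play, so it helps when the rewards cause that play to concentrate. Regret, however, is measured against a *benchmark*, a sequence of actions $a_1,\dots,a_T$ chosen in hindsight. Queries drawn from $\mathbf q(t)$ estimate the benchmark's reward with variance at most $\sum_t1/q_{a_t}(t)$, and some ways of querying make this far smaller than $kT$. For instance, the clear channel may change often and unpredictably, while some channels are clear much more often than others. Which ones these are may depend on the location or the hour.

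This suggests asking of the queries what is usually asked of the actions: *can one compete with the best query distribution in hindsight?* The difficulty is that no loss for $\mathbf q$ is ever observed. The benchmark is never revealed. Many other actions may perform as well as it does for a while, and each of its actions may be poor on average. Its epochs may even be too short to query every action once.

We answer the question affirmatively. Our contributions are as follows.

- We give an algorithm that competes with every mixture of $N$ time-varying query distributions, against every benchmark, with no stochastic assumption. We prove that its regret is minimax optimal up to logarithmic factors.
- We derive two optimal bounds that need no advice. One depends on the $\ell_{1/2}$-norm of the benchmark's action frequencies, and the other on how well the benchmark can be served from a cache. Neither restricts the number of distinct actions it uses.
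- When the benchmark's action leads by a gap, we show that the same algorithm has regret polylogarithmic in $T$.
- We show that these guarantees rest on decoupling: on the $\ell_{1/2}$ class, standard bandit algorithms are polynomially worse. Adaptive queries and oblivious rewards are also necessary.

All proofs appear in the appendix.

**Related Work.** Later work on decoupled bandits has concentrated on the best fixed action, combining $O(\sqrt{kT})$ adversarial regret with constant stochastic regret (Rouyer and Seldin, 2020; Jin et al., 2023; Kim et al., 2026). Against $S$ epochs and arbitrary rewards, the reference rate is $\tilde O(\sqrt{SkT})$ (Auer et al., 2002). It is attainable without knowing $S$, using an extra query (Lu et al., 2024) or even standard feedback (Zhang, 2026). Our bound is never worse, up to logarithmic factors, and can be smaller by a factor of $\sqrt k$.

Gabbianelli et al. (2023) bound regret in terms of how well a *given* sampling policy covers a fixed comparator. Borsos et al. (2018) compete with the best sampling distribution, but receive direct feedback on the variance they minimize. Benchmarks confined to $n$ actions go back to Bousquet and Warmuth (2002). With bandit feedback, Zheng et al. (2019) treat them for sparse losses. Azizi et al. (2022) treat them through online coverage, and report the rate $\tilde O(\sqrt{n(S+k)T})$ for stochastic tasks with known boundaries and identifiable optimal actions. Our question concerns non-uniform and time-varying query distributions, for which the two feedback models turn out to have different rates. The sources of our algorithm's components are credited in Sec. 3.

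## 2. Problem Setting

There are $k$ actions and a known horizon $T$, with $2\le k\le T$. We write $[k]=\{1,\dots,k\}$, $\mathbf e_j$ for the point mass on $j$, and $\mathbf r(C)=\sum_{j\in C}r_j$. The notation $\tilde O$ hides constants and powers of $\log T$, and never hides a dependence on $N$.

The reward vectors $\mathbf g(t)\in[0,1]^k$ are independent across rounds and independent of the learner's randomness. Their distributions are arbitrary, with means $\boldsymbol\mu(t)$. Deterministic rewards, that is, an oblivious adversary, are a special case. At round $t$ the learner plays $i_t$, then queries $j_t$ and sees only $g_{j_t}(t)$. A *standard* bandit algorithm must take $j_t=i_t$.

A *benchmark with $S$ epochs* is a sequence $\mathbf a\in[k]^T$ that is constant on each of $S$ intervals $I_1,\dots,I_S$ partitioning $[T]$. The regret against it is
$$R(\mathbf a)=\mathbb E\sum_{t=1}^T\big(g_{a_t}(t)-g_{i_t}(t)\big).$$
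Our upper bounds hold for all $\mathbf a$ at once. For deterministic rewards, $\mathbf a$ may therefore be chosen with full knowledge of them.

There are $N$ *advisers*, with a prior distribution $\boldsymbol\nu$ of full support. At round $t$, adviser $e$ reveals a distribution $\mathbf q^e(t)$ over $[k]$. The advice is arbitrary but fixed in advance. A distribution $\boldsymbol\lambda$ over the advisers defines the mixture $\mathbf q^\lambda(t)=\sum_e\lambda_e\mathbf q^e(t)$. We measure its quality for a benchmark by
$$V_s=\sum_{t\in I_s}\min\Big\{k,\frac1{q^\lambda_{a_t}(t)}\Big\},\qquad V=\sum_{s=1}^SV_s .$$
The cap at $k$ reflects the option of mixing in uniform queries. We write $\mathrm{KL}(\boldsymbol\lambda)=\sum_e\lambda_e\ln(\lambda_e/\nu_e)$, which is at most $\ln N$ for the uniform prior.

Good advice about queries can be very poor advice about play. An adviser who always gives the benchmark's action probability $1/10$ has $V\le10T$, but playing his advice may incur linear regret. Thus the guarantee of EXP4 (Auer et al., 2002) does not address our question.

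## 3. Basic Algorithm and Results

The algorithm is a stack of *layers*. Each receives a distribution over actions from the layer below and tries to improve it.

Let $H=\lfloor\log_2T\rfloor+1$ and $\mathcal D=\{1,2,4,\dots,2^{H-1}\}$. A *block* of length $b\in\mathcal D$ is an interval $\{(i-1)b+1,\dots,ib\}$ with $i\ge1$. We write $B^-$ for the block of the same length just before $B$. For $m\in\mathcal D$, let $B$ be the block of length $m$ containing $t$, and define the *smoothed advice*
$$r^{e,m}_j(t)=\frac1{2k}+\frac1{2m}\sum_{t'\in B^-}q^e_j(t').$$
If $B$ is the first block, $\mathbf r^{e,m}(t)$ is uniform.

A *type* is a tuple $(m,b,n,\kappa)$ with $m,b,n,1/(2\kappa)\in\mathcal D$ and $n\le k$. Its entries are a smoothing length, a block length, a number of actions to watch, and a step size. Let $M\le H^4$ be the number of types.

> **Algorithm 1: Decoupled MAB with Learned Queries**
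>
> Let $L=42MH$ and $\delta=(3kTL)^{-2}$. Each layer $\ell\in[L]$ independently draws a uniform type $(m,b,n,\kappa)$, and keeps its own adviser weights, initially $\mathbf u=\boldsymbol\nu$.
>
> For $t=1,\dots,T$:
>
> 1. Each layer for which a block of length $b$ starts at $t$ fills $2n$ slots. Let $\mathbf r^e=\mathbf r^{e,m}(t)$ and $\boldsymbol\rho=\sum_eu_e\mathbf r^e/\sum_eu_e$. It draws *incumbents* $c_1,\dots,c_n$ i.i.d. from $\boldsymbol\rho$. Independently, it draws *challengers* $c_{n+1},\dots,c_{2n}$ uniformly from $[k]$ without replacement. Every slot $h$ receives wealth $w_h=\delta$.
> 2. Let $\mathbf p^0(t)$ be uniform. For $\ell=1,\dots,L$, using the slots of layer $\ell$, let
> $$\mathbf p^\ell(t)=\frac{\mathbf p^{\ell-1}(t)+\sum_{h\le n}w_h\mathbf e_{c_h}}{1+\sum_{h\le n}w_h}.$$
> Play $i_t\sim\mathbf p^L(t)$.
> 3. Select a uniform layer $\ell$, and then a uniform index $h\in\{0,\dots,2n\}$. Update only that layer.
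>    - If $h\ge1$, query $j_t=c_h$, and multiply $w_h$ by $1+\kappa\big(1-p^{\ell-1}_{j_t}(t)\big)g_{j_t}(t)$.
>    - If $h=0$, query $j_t\sim\mathbf p^{\ell-1}(t)$, and multiply the wealth of every slot not holding $j_t$ by $1-\kappa g_{j_t}(t)$.
> 4. Each layer whose block ends at $t$ (every layer, if $t=T$) declares that slot $h$ *wins* if $w_h\ge1/\delta$. If an incumbent wins, let $C=\emptyset$. Otherwise let $C$ be the set of actions of the winning challengers. Multiply each $u_e$ by $1+\mathbf r^e(C)$, with $\mathbf r^e$ as in step 1.

A round takes time $\tilde O(Nk)$.

The idea is as follows. A slot's wealth is a bet that its action beats the layer below. Since wealth starts near zero, a layer can lose almost nothing in expectation, whereas each win by an incumbent earns it a definite amount.

Suppose now that the layer below has large regret. Then there are many blocks on which the benchmark's action would win. On such a block, either an incumbent wins and the layer profits, or that action has a chance of $n/k$ to win as a challenger. In the second case, a mixture that gives it probability about $1/n$ gains about $1/k$ in expected log-weight. This can happen only about $k\cdot\mathrm{KL}(\boldsymbol\lambda)$ times beyond a constant multiple of the incumbents' wins. The benchmark never has to be identified, because a win by any incumbent is equally profitable. Each layer therefore removes a $1/\mathrm{polylog}(T)$ fraction of the excess regret.

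The components have known ancestors. The wealth update is Prod (Cesa-Bianchi et al., 2007), with the lopsided initialization of Even-Dar et al. (2008) and Sani et al. (2014). Dyadic covers are standard (Daniely et al., 2015), and Zhang (2026) uses lopsided dyadic subroutines to challenge a main learner. Sustained random tests of an action appear in Auer et al. (2019). Promoting only after a failure is the rule of Winnow (Littlestone, 1988). Stacking layers to shrink a residual follows Streeter and Golovin (2008). The new step is Lemma 2, which turns these tests into a guarantee against the best mixture of advisers.

**Theorem 1.** *There is a universal constant $C_0$ such that, for every benchmark $\mathbf a$ and every mixture $\boldsymbol\lambda$, Algorithm 1 satisfies*
$$R(\mathbf a)\le C_0H^5\Big(\sum_{s=1}^S\sqrt{V_s}+\sqrt{k\,\mathrm{KL}(\boldsymbol\lambda)\,V}\Big).$$
*In particular, with the uniform prior, $R(\mathbf a)=\tilde O\big(\sqrt{(S+k\ln N)V}\big)$.*

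The first term charges each epoch the standard deviation bound for estimating its reward with queries from $\mathbf q^\lambda$. The second is the price of not knowing $\boldsymbol\lambda$, and it does not involve $S$. Taking $\boldsymbol\lambda=\boldsymbol\nu$ shows that the regret is always $\tilde O(\sqrt{SkT})$, however bad the advice is.

The learner can also invent her own advisers, which gives results in the original model of Avner et al. For a benchmark $\mathbf a$, let $\pi_j$ be the fraction of rounds with $a_t=j$. Say that $\mathbf a$ is *$(n,F)$-cacheable* if there are sets $A_t\ni a_t$ of size at most $n$ with $\sum_t|A_t\setminus A_{t-1}|\le F$, where $A_0=\emptyset$. In words, a cache of size $n$ serves it with at most $F$ loads.

**Theorem 2.**

*(a) With the $k$ constant advisers $\mathbf e_1,\dots,\mathbf e_k$ and the uniform prior, every benchmark with $S$ epochs satisfies*
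$$R(\mathbf a)=\tilde O\Big(\sqrt{(S+k)\,\|\boldsymbol\pi\|_{1/2}\,T}\Big).$$

*(b) There are advisers and a prior, depending only on $k$ and $T$, such that for all $n,F,S$, every $(n,F)$-cacheable benchmark with $S$ epochs satisfies*
$$R(\mathbf a)=\tilde O\Big(\sqrt{(nS+kF)\,T}\Big).$$

Part (a) should be compared with Thm. 3 of Avner et al., whose leading term after tuning is $\sqrt{SvT}$. There, $v$ bounds the average $\ell_{1/2}$-norm of the algorithm's own random distributions, and is shown to be small under a stochastic gap assumption. For $S\ge k$, part (a) has the same form, but $v$ is a property of the benchmark alone and the rewards are arbitrary. For example, if the $j$-th most used action has frequency $O(j^{-2})$, the regret is $\tilde O(\sqrt{(S+k)T})$. This holds even if all $k$ actions are used and their order is unknown. Part (b) uses exponentially many advisers, and we make no claim of efficiency for it.

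When there is a gap, the same algorithm does much better.

**Theorem 3.** *Suppose that for some $\Delta>0$, we have $\mu_{a_t}(t)\ge\mu_j(t)+\Delta$ for all $t$ and $j\ne a_t$. For any mixture $\boldsymbol\lambda$, let $n_s=\max_{t\in I_s}\min\{k,1/q^\lambda_{a_t}(t)\}$. Then*
$$R(\mathbf a)=\tilde O\Big(\frac{\sum_sn_s+k\,\mathrm{KL}(\boldsymbol\lambda)\max_sn_s}{\Delta}\Big).$$
*With the advisers of Thm. 2(a), this gives $\tilde O\big((S\|\boldsymbol\sigma\|_{1/2}+dk)/\Delta\big)$. Here $\sigma_j$ is the fraction of epochs that use action $j$, and $d$ is the number of actions used.*

This covers the setting of Thm. 4 of Avner et al. with one good action per epoch, where their bound grows as $\sqrt{ST}$. A logarithmic dependence on $T$ was obtained by Yu and Mannor (2009) for piecewise stationary rewards with side observations, at a cost proportional to $k$ for every change. In Thm. 3, the factor $k$ is paid only once per distinct action.

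The bounds of Thms. 1 and 2 cannot be improved beyond logarithmic factors.

**Theorem 4.** *There is a universal $c>0$ such that the following hold for all integer parameters in the stated ranges, with $S\le T$. In each case, for every decoupled algorithm there are rewards and a benchmark $\mathbf a$ with at most $S$ epochs that have the stated properties.*

*(a) If $2\le v\le k$ and $N\ge k^2$, then for a suitable set of $N$ advisers, some mixture has $V\le vT$ and*
$$R(\mathbf a)\ge c\min\Big\{T,\ \sqrt{SkT},\ \sqrt{(S+k\log_kN)\,vT}\Big\}.$$

*(b) If $2\le v\le\min\{S,k\}$, then $\|\boldsymbol\pi\|_{1/2}\le v$ and $R(\mathbf a)\ge c\min\{T,\sqrt{(S+k)vT}\}$.*

*(c) If $2\le n\le\min\{F,k\}$ and $F\le S$, then $\mathbf a$ is $(n,F)$-cacheable and $R(\mathbf a)\ge c\min\{T,\sqrt{(nS+kF)T}\}$.*

## 4. Standard Feedback Provably Does Not Suffice

Against the best fixed action, decoupling does not change the minimax rate. The separation of Avner et al. (Thms. 4 and 5) restricts the rewards to be piecewise stochastic with a gap. Thm. 2(a) leads to a separation in which the rewards are unrestricted.

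**Theorem 5.** *Let $4\le v\le\min\{S,k\}$ and $S\le T$. For every standard bandit algorithm, even one that knows $S$ and $v$, there are deterministic rewards and a benchmark with at most $S$ epochs and $\|\boldsymbol\pi\|_{1/2}\le v$, such that*
$$R(\mathbf a)\ge\frac1{64}\min\Big\{T,\ \sqrt{SkT},\ \big(v(S+k)\big)^{1/3}T^{2/3}\Big\}.$$

Once $T\ge(Sk)^3/(v(S+k))^2$, the third term is inactive. A standard algorithm then gains nothing from the promise $\|\boldsymbol\pi\|_{1/2}\le v$, up to logarithmic factors. For instance, with $v=4$, $S=k$ and $T=k^4$, the minimax regret is $\tilde\Theta(k^3)$ with standard feedback and $\tilde\Theta(k^{5/2})$ with decoupling. This ratio of $\sqrt k$ is the largest possible on these classes, by Thm. 4(b) and the $\tilde O(\sqrt{SkT})$ upper bound.

The cause is the benchmark's rarely used actions. They add little to $\|\boldsymbol\pi\|_{1/2}$, and a decoupled learner can watch them for free. A standard learner must keep playing them while they are bad. The construction builds on the hidden-change argument in Thm. 5 of Avner et al.

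## 5. The Necessity of Adaptive Queries and Oblivious Rewards

Avner et al. (Thm. 6) show that a fixed query distribution can forfeit the benefit of decoupling. Algorithm 1 departs from a fixed distribution in two ways: it dwells on a few actions for a whole block, and it learns which actions to dwell on. One might hope that a well-designed schedule could do without the learning. One might also hope to allow rewards that react to past queries. Neither is possible, even for benchmarks with two actions, for which Thm. 2(a) gives $\tilde O(\sqrt{(S+k)T})$.

**Theorem 6.** *Let $S\le T$. In each of the following cases, the regret can be forced to be $\Omega(\min\{T,\sqrt{SkT}\})$ against a benchmark with at most $S$ epochs and at most two distinct actions.*

*(a) The rewards are oblivious, and the algorithm draws its sequence of queries in advance, from an arbitrary distribution on $[k]^T$.*

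*(b) The algorithm is arbitrary, and the rewards may depend on earlier queries and their outcomes.*

## 6. Discussion

We treated the query distribution as something to be learned, and found the price of learning it up to logarithmic factors. The square-root rule of Avner et al. remains the right one. It can be applied, in effect, to a benchmark that the learner never sees.

Several questions remain. Our bounds hold in expectation, and their constants and logarithmic factors are large, so we do not propose Algorithm 1 for practical use. A single-layer algorithm with a high-probability guarantee would be of interest. Thm. 3 needs a unique best action in each round, and we have not proved a matching lower bound for it. Finally, our advisers are oblivious. By Thm. 6(b) the rewards cannot be allowed to react to the queries, but perhaps the advice can.

## A. Appendix

### A.1 Proof of Thm. 1

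Fix $\mathbf a$ and $\boldsymbol\lambda$. Let $\Lambda=\ln(1/\delta)$, $K=1+k\,\mathrm{KL}(\boldsymbol\lambda)$, and
$$D_\ell=\mathbb E\sum_{t=1}^T\big(\mu_{a_t}(t)-\langle\mathbf p^\ell(t),\boldsymbol\mu(t)\rangle\big).$$
Then $R(\mathbf a)=D_L$ and $D_0\le T$.

We first analyze a single layer $\ell$. The lower layers use nothing that layer $\ell$ draws or observes, and their chance of being selected does not depend on its type. Conditioning on that type therefore leaves the law of the process $\mathbf p(t):=\mathbf p^{\ell-1}(t)$ unchanged. Lemmas 1 and 2 are conditional on the type $(m,b,n,\kappa)$. Put
$$\omega=\frac1{L(2n+1)},\qquad\theta=\frac{\Lambda}{\kappa\omega},\qquad\text{so that}\qquad1\le\theta\le\frac{3nL\Lambda}\kappa .$$

For every slot $h\in[2n]$ and every action $j$, whether or not the slot holds it, define
$$\xi_{hj}(t)=(1-p_j(t))\,g_j(t)\,\mathbf 1_{(\ell,h)\text{ selected}}-g_{j_t}(t)\,\mathbf 1_{(\ell,0)\text{ selected},\ j_t\ne j}\ \in[-1,1].$$
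At round $t$, the wealth $w_h$ is multiplied by $1+\kappa\xi_{hc_h}(t)$. Let $\mathbb E_t$ condition on all earlier rounds and on step 1 of round $t$. Let $d_j(t)=\mu_j(t)-\langle\mathbf p(t),\boldsymbol\mu(t)\rangle$. Each pair $(\ell,h)$ is selected with probability $\omega$, so
$$\mathbb E_t\,\xi_{hj}(t)=\omega\,d_j(t),\qquad\mathbb E_t\,\xi_{hj}(t)^2\le2\omega(1-p_j(t)).\tag{1}$$

Let $Y$ be the expected number of blocks in which an incumbent wins. Let $\Gamma=\mathbb E\sum_t\langle\mathbf p^\ell(t)-\mathbf p(t),\boldsymbol\mu(t)\rangle$ be the layer's gain.

**Lemma 1.** $\Gamma\ge\theta Y-1/L$.

*Proof.* Let $W$ and $W'$ be the total wealth of the incumbents before and after step 3 of round $t$. By (1) and $x\ge\ln(1+x)$,
$$\langle\mathbf p^\ell(t)-\mathbf p(t),\boldsymbol\mu(t)\rangle=\frac{\sum_{h\le n}w_hd_{c_h}(t)}{1+W}=\frac1{\kappa\omega}\mathbb E_t\frac{W'-W}{1+W}\ge\frac1{\kappa\omega}\mathbb E_t\ln\frac{1+W'}{1+W}.$$
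The logarithms telescope over a block. Initially $\ln(1+W)\le n\delta$. At the end $\ln(1+W)\ge0$, and it is at least $\Lambda$ if an incumbent wins. There are at most $T$ blocks, so $\Gamma\ge\theta Y-Tn\delta/(\kappa\omega)$. Since $1/\kappa\le2T$ and $1/\omega\le3kL$, the last term is at most $6k^2T^2L\delta\le1/L$. ∎

For a block $B\subseteq[T]$, define
$$X_j(B)=\sum_{t\in B}\big(d_j(t)-4\kappa(1-p_j(t))\big).$$
Call $B$ *good for $j$* if $X_j(B)\ge3\theta$. This is a random event, determined by the lower layers.

**Lemma 2.** *Let $\mathcal B$ be a fixed family of blocks of length $b$ contained in $[T]$. Suppose each $B\in\mathcal B$ has a fixed action $a(B)$ with $\sum_e\lambda_er^{e,m}_{a(B)}(t)\ge1/(4n)$ at the first round $t$ of $B$. Then*
$$\sum_{B\in\mathcal B}\Pr\big(B\text{ is good for }a(B)\big)\le7(Y+K).$$

*Proof.* For each block $B$ of the layer, write $\boldsymbol\rho_B$, $\mathbf r^e_B$ and $C_B$ for the objects in steps 1 and 4, and let $\mathbf r^\lambda_B=\sum_e\lambda_e\mathbf r^e_B$. Let $\mathcal W_B$ be the event that an incumbent wins.

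The total adviser weight starts at $1$, and is multiplied by $1+\boldsymbol\rho_B(C_B)$ after block $B$. By Jensen's inequality, the final weights satisfy
$$\sum_e\lambda_e\ln(u_e/\nu_e)\le\mathrm{KL}(\boldsymbol\lambda)+\ln\sum_eu_e.$$
Using $x\ln2\le\ln(1+x)\le x$ on $[0,1]$, we obtain
$$\ln2\,\sum_B\mathbf r^\lambda_B(C_B)\le\mathrm{KL}(\boldsymbol\lambda)+\sum_B\boldsymbol\rho_B(C_B).\tag{2}$$

To bound the two sides, fix $B$ and condition on the history before it. Let
$$\tilde w_{hj}=\delta\prod_{t\in B}\big(1+\kappa\xi_{hj}(t)\big),\qquad Z_{hj}=\mathbf 1_{\tilde w_{hj}\ge1/\delta}.$$
Slot $h$ wins exactly when $Z_{hc_h}=1$. The array $Z$ is a function of the rewards, the lower layers, the selections in step 3, and the draws from $\mathbf p(t)$. None of these depends on the contents of the slots of layer $\ell$, so $Z$ is independent of $(c_1,\dots,c_{2n})$. The rows of $Z$ are also exchangeable, since the selected slot indices are uniform and independent of the other ingredients.

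*The right side of (2).* Let $\zeta_h=\sum_j\rho_{B,j}Z_{hj}$, which is the probability, given $Z$, that an incumbent placed in slot $h$ wins. Each challenger is uniform and independent of the incumbents. Hence
$$\mathbb E\,\boldsymbol\rho_B(C_B)=\frac nk\,\mathbb E\Big[\zeta_{n+1}\prod_{h\le n}(1-\zeta_h)\Big]\le\frac nk\,\mathbb E\Big[\zeta_n\prod_{h<n}(1-\zeta_h)\Big].$$
The inequality drops the factor $1-\zeta_n$ and then exchanges rows $n$ and $n+1$. By exchangeability, the last expression is $1/k$ times the probability that exactly one incumbent wins. Therefore
$$\mathbb E\,\boldsymbol\rho_B(C_B)\le\Pr(\mathcal W_B)/k.\tag{3}$$

*The left side of (2).* Let $B\in\mathcal B$ and $j=a(B)$. For $x\ge-1/2$ we have $1/(1+x)\le1-x+2x^2$. With (1), this gives
$$\mathbb E_t\frac1{1+\kappa\xi_{hj}(t)}\le\exp\Big(-\kappa\omega\big(d_j(t)-4\kappa(1-p_j(t))\big)\Big).$$
Iterating over $t\in B$ shows that $(\delta/\tilde w_{hj})\exp(\kappa\omega X_j(B))$ has expectation at most $1$. If $B$ is good for $j$ and $Z_{hj}=0$, this variable exceeds $\delta^2e^{3\Lambda}=1/\delta$. By Markov's inequality, that event has probability at most $\delta$.

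The events $\{c_h=j\}$ for $h>n$ are disjoint, have probability $1/k$, and are independent of $(Z,\mathcal W_B)$. Thus
$$\Pr(j\in C_B)=\frac1k\sum_{h>n}\Pr\big(Z_{hj}=1,\ \text{not }\mathcal W_B\big)\ge\frac nk\big(\Pr(B\text{ good for }j)-\delta-\Pr(\mathcal W_B)\big).$$
Since $r^\lambda_{B,j}\ge1/(4n)$, it follows that
$$\mathbb E\,\mathbf r^\lambda_B(C_B)\ge\frac1{4k}\big(\Pr(B\text{ good for }j)-\delta-\Pr(\mathcal W_B)\big).\tag{4}$$

Remove the conditioning on the history, substitute (3) and (4) into the expectation of (2), and use $\sum_B\Pr(\mathcal W_B)=Y$. This yields
$$\sum_{B\in\mathcal B}\Pr\big(B\text{ good for }a(B)\big)\le\delta T+Y+\frac4{\ln2}\big(k\,\mathrm{KL}(\boldsymbol\lambda)+Y\big)\le7(Y+K).\qquad∎$$

We now decompose the benchmark. Call a block $P$ *interior* to $I_s$ if $P^-$ exists and $P\cup P^-\subseteq I_s$. The maximal interior blocks are the *pieces* of $I_s$. Every singleton of $I_s$ except the first is interior, so the pieces partition $I_s$ minus its first round.

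Each epoch has at most six pieces of any length $m$. Indeed, the block of length $2m$ containing such a piece meets $I_s$ and is not interior. It must contain the last round of $I_s$, or start at distance less than $2m$ from the first round. At most three blocks do so.

For a piece $P$ of length $m$, with benchmark action $j$, let
$$z(P)=\frac1m\sum_{t\in P^-}\min\{k,1/q^\lambda_j(t)\}\in[1,k].$$
Let $n(P)$ be the largest power of two not exceeding $z(P)$. For every $t\in P$, Jensen's inequality gives
$$\sum_e\lambda_er^{e,m}_j(t)\ge\frac1{2m}\sum_{t'\in P^-}\max\{1/k,\,q_j^\lambda(t')\}\ge\frac1{2z(P)}\ge\frac1{4n(P)}.\tag{5}$$
The block $P^-$ lies in the same epoch as $P$, and these blocks are disjoint for distinct pieces of equal length. Hence
$$n(P)|P|\le V_s\quad\text{for }P\subseteq I_s,\qquad\qquad\sum_Pn(P)|P|\le HV.\tag{6}$$

A *group* $G$ consists of all pieces with given values $|P|=m$ and $n(P)=n$. There are at most $H^2$ nonempty groups, and we consider only these. Define
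$$\tau_G=m|G|,\qquad\beta_G=63L\Lambda\,n\,(|G|+HK),\qquad Q_G^{\ell}=\mathbb E\sum_{P\in G}\sum_{t\in P}\big(1-p^{\ell-1}_{a_t}(t)\big).$$

**Lemma 3.** *For every $\ell\in[L]$ and every choice of step sizes $\kappa_G\in\{2^{-1},\dots,2^{-H}\}$,*
$$D_{\ell-1}\le S+1+\sum_G\min\Big\{\tau_G,\ 4\kappa_GQ^\ell_G+\frac{\beta_G}{\kappa_G}\Big\}+21M(D_{\ell-1}-D_\ell).$$

*Proof.* Let $A_G$ be the contribution of the rounds of $G$ to $D_{\ell-1}$. The first rounds of the epochs contribute at most $S$, so $D_{\ell-1}\le S+\sum_GA_G$. Clearly $A_G\le\tau_G$.

Fix $G$ with parameters $(m,n)$, and let $\kappa=\kappa_G$. Neither $\theta$ nor the definition of a good block depends on $b$. For every block $B\subseteq[T]$ and action $j$, we have pathwise
$$X_j(B)\le3\theta\big(1+\#\{\text{blocks }B'\subseteq B\text{ that are good for }j\}\big).$$
This is immediate if $B$ is not good, which includes all singletons because $\theta\ge1$. If $B$ is good, it follows by induction on adding the inequalities for its two halves.

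Apply this to every piece of $G$ with its benchmark action. For each $b\le m$, the blocks of length $b$ inside these pieces satisfy the hypothesis of Lemma 2 for the type $(m,b,n,\kappa)$, by (5). Indexing $Y$ by the type, we get
$$A_G\le4\kappa Q_G^\ell+3\theta(|G|+7HK)+21\sum_{b\le m}\theta\,Y_{(m,b,n,\kappa)}.$$
The middle term is at most $\beta_G/\kappa$. The last term is nonnegative, so it may also be added to the bound $A_G\le\tau_G$.

Different groups use different types. By Lemma 1, the last terms therefore sum to at most $21\sum_{\text{all types}}(\Gamma+1/L)$. The type of layer $\ell$ is uniform, so the average of $\Gamma$ over the types is $D_{\ell-1}-D_\ell$. Finally, $21M/L\le1$. ∎

We can now prove the theorem. If $\beta_G\ge\tau_G/4$, then $\tau_G\le2\sqrt{\beta_G\tau_G}$. Otherwise $2^{-H}\le\sqrt{\beta_G/\tau_G}<1/2$, and we let $\kappa_G$ be the largest power of two not exceeding this number. Since $Q^\ell_G\le\tau_G$, in both cases the minimum in Lemma 3 is at most $6\sqrt{\beta_G\tau_G}$.

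Let $R^*=S+1+6\sum_G\sqrt{\beta_G\tau_G}$, which does not depend on $\ell$. Lemma 3 rearranges to
$$D_\ell-R^*\le\Big(1-\frac1{21M}\Big)(D_{\ell-1}-R^*).$$
As $L=42MH$, this gives $D_L\le R^*+Te^{-2H}\le R^*+1$.

It remains to bound $R^*$. By (6), the count of pieces, and Cauchy–Schwarz over the groups,
$$\sum_G\sqrt{\beta_G\tau_G}\le\sqrt{63L\Lambda}\sum_G\Big(|G|\sqrt{nm}+\sqrt{HK\,nm|G|}\Big)\le\sqrt{63L\Lambda}\Big(6H\sum_s\sqrt{V_s}+H^2\sqrt{KV}\Big).$$
We have $L\le42H^5$ and $\Lambda=O(H)$, and both $S$ and $\sqrt V$ are at most $\sum_s\sqrt{V_s}$. This proves the first claim. The second follows from $\sum_s\sqrt{V_s}\le\sqrt{SV}$. ∎

### A.2 Proof of Thm. 2

(a) Take $\lambda_j\propto\sqrt{\pi_j}$. Then $V\le T\sum_{j:\pi_j>0}\pi_j/\lambda_j=T\|\boldsymbol\pi\|_{1/2}$ and $\mathrm{KL}(\boldsymbol\lambda)\le\ln k$. Apply Thm. 1.

(b) Use one adviser for each sequence in $[k]^T$, recommending the point mass on its current action. Give a sequence with exactly $f$ maximal constant intervals a prior weight proportional to $(2kT)^{-f}$. There are at most $(kT)^f$ such sequences, so the normalized weight is at least $(2kT)^{-f}$.

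The cache never holds more than $F$ actions, so we may assume $n\le F$. Let $f=\lceil F/n\rceil\le2F/n$. View the cache as $n$ cells, and split the successive loads into each cell into runs of $f$, with the last run possibly shorter. There are at most $F/f+n\le2n$ runs. Each run agrees, while it occupies its cell, with some adviser that has at most $f$ constant intervals.

Let $\boldsymbol\lambda$ pick the adviser of a uniformly random run. Then $q^\lambda_{a_t}(t)\ge1/(2n)$ for all $t$, so $V\le2nT$. Also $\mathrm{KL}(\boldsymbol\lambda)\le f\ln(2kT)$. Thm. 1 gives regret $\tilde O(\sqrt{(S+kf)nT})=\tilde O(\sqrt{(nS+kF)T})$. ∎

### A.3 Proof of Thm. 3

If $\Delta<8/T$, then $R(\mathbf a)\le T<8/\Delta$. Otherwise, apply Lemma 3 with every $\kappa_G$ equal to the power of two in $(\Delta/16,\Delta/8]$. The gap assumption gives $D_{\ell-1}\ge\Delta\sum_GQ^\ell_G$, so $\sum_G4\kappa_GQ^\ell_G\le D_{\ell-1}/2$. Hence
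$$D_{\ell-1}\le R^*+42M(D_{\ell-1}-D_\ell),\qquad\text{where now}\qquad R^*=2S+2+\frac{32}\Delta\sum_G\beta_G.$$
As before, $D_L\le R^*+Te^{-H}\le R^*+1$. Every piece $P\subseteq I_s$ has $n(P)\le n_s$. For each $m$, the values $n$ of the nonempty groups are distinct powers of two. Therefore
$$\sum_G\beta_G\le63L\Lambda\Big(6H\sum_sn_s+2H^2K\max_sn_s\Big),$$
which proves the first claim.

For the second, let $\boldsymbol\lambda$ be the average of the distribution proportional to $\sqrt{\sigma_j}$ and the uniform distribution on the $d$ actions used. Then $\sum_sn_s\le2S\|\boldsymbol\sigma\|_{1/2}$, $\max_sn_s\le2d$, and $\mathrm{KL}(\boldsymbol\lambda)\le\ln k$. ∎

### A.4 Proof of Thm. 4

We repeat the construction of Auer et al. (2002) over several epochs. For $1\le E\le T$ and $2\le m\le k$, the random instance $\mathcal I(E,m)$ has $E$ epochs of length $\tau=\lfloor T/E\rfloor$. Any remaining rounds have zero rewards and are appended to the last epoch. Let $\epsilon=\frac18\min\{1,\sqrt{m/\tau}\}$.

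In each epoch, the benchmark's action is drawn independently and uniformly from $[m]$, and has Bernoulli$(\frac12+\epsilon)$ rewards. The other actions in $[m]$ have Bernoulli$(\frac12)$ rewards, and the rest pay zero. All these draws are independent.

Fix an epoch and condition on the past. Let $\Pr_j$ be the law of the epoch when its benchmark action is $j$. Let $\Pr_0$ be its law when all actions in $[m]$ have mean $\frac12$, and let $N_j$ count the queries to $j$. The divergence of Bernoulli$(\frac12)$ from Bernoulli$(\frac12+\epsilon)$ is $-\frac12\ln(1-4\epsilon^2)\le4\epsilon^2$. By the chain rule and Pinsker's inequality, for each round $t$ of the epoch,
$$\frac1m\sum_{j\le m}\Pr\nolimits_j(i_t=j)\le\frac1m\sum_{j\le m}\Big(\Pr\nolimits_0(i_t=j)+\sqrt{2\epsilon^2\,\mathbb E_0N_j}\Big)\le\frac1m+\sqrt{\frac{2\epsilon^2\tau}m}\le\frac34 .$$
The expected regret is thus at least
$$E\tau\epsilon/4\ge\tfrac1{64}\min\{T,\sqrt{EmT}\}.$$
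By averaging, the same bound holds for some fixed benchmark and rewards.

For (b), take the harder of $\mathcal I(S,v)$ and $\mathcal I(v,k)$. In both, the benchmark uses at most $v$ actions, so $\|\boldsymbol\pi\|_{1/2}\le v$.

For (c), take the harder of $\mathcal I(S,n)$ and $\mathcal I(F,k)$. In both, the benchmark is $(n,F)$-cacheable.

For (a), the first instance is $\mathcal I(S,v)$, with all advisers uniform on $[v]$. For the second, let $d=\lfloor\log_k(N/v)\rfloor\ge\max\{1,\frac14\log_kN\}$, and take $\mathcal I(\min\{S,vd\},k)$. Split its epochs into at most $v$ sets of at most $d$ epochs. For each set, and each assignment of actions to its epochs, create an adviser who recommends that assignment there and action $1$ elsewhere. This uses at most $vk^d\le N$ advisers, and we pad with duplicates.

The advice does not depend on the benchmark, so it gives the learner no information. One adviser for each set agrees with the benchmark on that set, and the uniform mixture of these advisers has $V\le vT$. The harder of the two instances gives the claim. ∎

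### A.5 Proof of Thm. 5

Let $R$ denote the minimum in the statement, and note that $S\le R\le T$. Let $d=\lfloor vT/R\rfloor$ and $E_0=\lfloor S/4\rfloor$. Define
$$(E,m)=\begin{cases}(E_0,\ \min\{k-1,d\})&\text{if }S\ge k,\\(\min\{E_0,d\},\ k-1)&\text{if }S<k.\end{cases}$$
In both cases $\min\{E,m\}\le d$. Since $E_0\ge S/8$, $k-1\ge k/2$ and $d\ge vT/(2R)$, we have
$$mE\ge\min\Big\{\frac{Sk}{16},\ \frac{vT(S+k)}{32R}\Big\}\ge\frac{R^2}{32T}.$$
Let $\tau=\lfloor R/(4E)\rfloor\ge1$, so that $R/8\le E\tau\le R/4$. Let $W=\lfloor T/(E\tau)\rfloor\ge2T/R$.

Split the first $EW\tau$ rounds into $E$ stages, each consisting of $W$ windows of length $\tau$. By default, action $1$ pays $\frac12$ and all others pay $0$. Independently in each stage, with probability $\frac12$, we pick a uniform window and a uniform action in $\{2,\dots,m+1\}$. That action pays $1$ throughout that window.

The benchmark plays the best action in every round, so it has at most $2E+1\le S$ epochs. Besides action $1$, it uses at most $d$ actions, for at most $R/4$ rounds in total. By Cauchy–Schwarz,
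$$\sum_j\sqrt{\pi_j}\le1+\sqrt{dR/(4T)}\le1+\sqrt v/2\le\sqrt v .$$

Fix a stage, and condition on the earlier stages and on the algorithm's randomness. Suppose that under the default rewards, the algorithm would play actions other than $1$ in $X$ rounds of the stage. Its regret under those rewards is $X/2$. These plays touch at most $X$ of the $mW$ action–window pairs. If an untouched pair is picked, the algorithm sees the same feedback, misses the whole window, and has regret at least $\tau/2$. The expected regret in the stage is therefore at least
$$\frac X4+\frac\tau4\max\Big\{0,1-\frac X{mW}\Big\}\ge\frac14\min\{\tau,mW\}.$$
Summing over the stages gives at least $\frac14\min\{E\tau,mEW\}\ge\frac14\min\{R/8,R/16\}=R/64$. Some realization of the rewards attains this bound. ∎

### A.6 Proof of Thm. 6

Both constructions use $S$ epochs of length $\tau=\lfloor T/S\rfloor$, with zero rewards in any remaining rounds. Action $1$ pays $\frac12$ in these epochs. An action $j^*$ is drawn once, uniformly from $\{2,\dots,k\}$. In each epoch $j^*$ has an independent uniform sign. The benchmark plays $j^*$ if the sign is positive, and action $1$ otherwise. It suffices to bound the regret averaged over $j^*$ and the signs.

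(a) Let $\epsilon=\frac18\min\{1,\sqrt{(k-1)/\tau}\}$. Action $j^*$ has Bernoulli$(\frac12\pm\epsilon)$ rewards according to its sign, and the remaining actions pay $0$.

Fix an epoch, and let $N^*$ count the queries to $j^*$ in it. The queries are independent of $j^*$, so $\mathbb EN^*\le\tau/(k-1)$. Condition on $j^*$, the other signs and the algorithm's randomness. The laws of the observations under the two signs have divergence at most $16\epsilon^2N^*$. By Pinsker's and Jensen's inequalities, their total variation distance is on average at most $\sqrt{8\epsilon^2\tau/(k-1)}<\frac12$.

In each round, the learner therefore misses the benchmark's action with probability at least $\frac14$, and a miss costs at least $\epsilon$. The regret is at least $S\tau\epsilon/4=\Omega(\min\{T,\sqrt{SkT}\})$.

(b) The adversary withdraws an advantage before it can be detected, in the spirit of Marinov and Zimmert (2021). Let $h=\lceil\sqrt{8\tau/(k-1)}\rceil$ and $\epsilon=1/(32h)$. In each epoch, *every* action $j\ge2$ receives an independent uniform sign $s_j$, and the rewards do not depend on $j^*$.

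Let $U_j$ be the number of ones minus the number of zeros returned so far in the epoch by queries to $j$. Action $j$ is *live* while $|U_j|<h$, and then has Bernoulli$(\frac12+s_j\epsilon)$ rewards. Once $|U_j|=h$, it pays exactly $\frac12$ until the epoch ends.

Given the learner's observations, $s_j$ has mean $\tanh(U_j\operatorname{artanh}(2\epsilon))$, which is at most $4h\epsilon=\frac18$ in absolute value. So the learner earns at most $\frac12+\frac\epsilon8$ per round in expectation.

Each query increases $\sum_jU_j^2$ by at most $1+4h\epsilon\le2$ in expectation. The expected number of actions that cease to be live in an epoch is thus at most $2\tau/h^2\le(k-1)/4$. In any round, $j^*$ is therefore live with a positive sign with probability at least $\frac12-\frac14$. The benchmark earns at least $\frac12+\frac\epsilon4$ per round in expectation, and the regret is at least $S\tau\epsilon/8=\Omega(\min\{T,\sqrt{SkT}\})$. ∎
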